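# FAST with Fewer Scenarios than Variables: Near-Optimal Chance-Constrained Design under Unknown Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fast Algorithm for the Scenario Technique (FAST) certifies a solution of a chance-constrained problem with $d$ variables and risk $\epsilon$ from order $d+1/\epsilon$ scenarios. It gives no a priori bound on suboptimality. This paper gives a variant that keeps the distribution-free certificate and uses order $\sqrt d+1/\epsilon$ scenarios, up to logarithmic factors. Its solution is near-optimal whenever the cost is Lipschitz and the uncertainty is Gaussian. The mean and covariance are unknown and unrestricted, and the dimension of the uncertainty is arbitrary. The term $\sqrt d$ is optimal up to logarithms. For jointly convex constraints and centered Gaussian uncertainty, the Lipschitz assumption can be dropped and the error becomes relative. If these constraints form a linear program with recourse, a polylogarithmic number of design scenarios nearly matches the optimum at a proportionally smaller risk.

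*Subject classifications:* stochastic programming; chance constraints; scenario approach; sample complexity.

## 1. Introduction

Let $f(x,\delta)$ be the cost of a decision $x\in\mathcal X\subseteq\mathbb R^d$ under an uncertain vector $\delta\in\mathbb R^n$ with unknown distribution $\mathbb P$. The problem studied here is

$$\min_{x\in\mathcal X,\ l\in\mathbb R}\ l\qquad\text{subject to: }\ \mathbb P\{f(x,\delta)\le l\}\ge1-\epsilon. \tag{1}$$

Its optimal value is denoted by $l^*$. The only information on $\mathbb P$ is an independent sample of scenarios $\delta^{(1)},\dots,\delta^{(N)}$.

For convex problems, the scenario program

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}) \tag{2}$$

gives a feasible solution of (1) from order $d/\epsilon$ scenarios (Calafiore and Campi 2005, Campi and Garatti 2008). Carè, Garatti, and Campi (2014) reduced this to order $d+1/\epsilon$. Their algorithm, FAST, designs $x$ by solving (2) with about $20d$ scenarios. It then *detunes* the level $l$ on order $1/\epsilon$ further scenarios. Both the choice $20d$ and the good performance of the solution rest on experiments. This leaves a basic question: how many scenarios does the design step need if its solution must be nearly optimal for (1)?

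Without an assumption on $\mathbb P$, order $d/\epsilon$ scenarios are needed (§3.3). This paper answers the question for Lipschitz costs and Gaussian uncertainty with unknown mean and covariance. Up to logarithms, the answer is

$$\sqrt d/\gamma^2,$$

where $\gamma$ is the loss in cost relative to the mean size of the uncertainty. Thus far fewer scenarios than decision variables are needed. The bound does not involve $n$, so it applies when the covariance matrix cannot be estimated. It is sharp up to logarithms when $d$ is large compared with $1/\gamma$ and $\ln(1/\epsilon)$. Gaussianity is used only for performance, and feasibility holds for every $\mathbb P$.

### 1.1. The Idea Behind the Method

The design step fits a Gaussian distribution to $N_1$ scenarios and solves (1) for the fitted model. That model lives on a subspace of dimension less than $N_1$ and can be far from $\mathbb P$. Nevertheless, it predicts the performance of exponentially many decisions at once, with an exponent of order $N_1^2$.

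The reason is a split into two parts. A Lipschitz cost can be strongly curved in only a few directions, say $k$ of them. In all such directions together, the sample covariance has error about $\sqrt{k/N_1}$, however many decisions are examined. In the other directions the cost is almost flat, and examining $e^d$ decisions produces an error of about $\sqrt{d/(kN_1)}$. The two errors balance at $k=\sqrt d$. The main work is to make this split in an arbitrary norm, when the curved directions depend on both the decision and the data.

### 1.2. Structure of the Paper

Section 2 collects background material. Section 3 presents the algorithm and its guarantees, and discusses earlier work. Section 4 treats jointly convex constraints. An example is in §5, and the proofs are in §6.

## 2. Background Material

Throughout, $\epsilon,\beta,\gamma\in\,]0,1/4]$. The letters $C,c$ denote positive absolute constants that may change from line to line. All maps and selections are taken to be measurable.

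**Definition 1.** The *violation probability* of $(x,l)$ is $V(x,l)=\mathbb P\{f(x,\delta)>l\}$. The *guaranteed cost* of $x$ at risk $\alpha$ is $q(x,\alpha)=\min\{l: V(x,l)\le\alpha\}$.

Hence $l^*=\min_x q(x,\epsilon)$. Below, $\xi$ and $g$ are independent standard Gaussian vectors, $|\cdot|$ is the Euclidean norm, and $z_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$. Three known results are used.

**Concentration and isoperimetry** (Ledoux 2001). If $h$ is $\sigma$-Lipschitz, then $h(\xi)>\mathbb Eh+\sigma u$ has probability at most $e^{-u^2/2}$. Its upper quantiles satisfy

$$q(\alpha')\le q(\alpha)+\sigma(z_{\alpha'}-z_\alpha),\qquad \alpha'\le\alpha. \tag{3}$$

A set of probability $p$ lies within distance $\sqrt{2\ln(1/p)}+u$ of $\xi$, except with probability $e^{-u^2/2}$. Also, a seminorm is Lipschitz with constant $\sqrt{\pi/2}\,\mathbb E\|\xi\|$, as one sees by comparing it with its supporting linear functionals.

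**Talagrand's majorizing measure theorem** (in the form of Liaw et al. 2017, Theorem 4.1). Let $T$ be a bounded subset of a Euclidean space, and suppose that $\|Z_s-Z_t\|_{\psi_2}\le L|s-t|$ on $T$. With probability at least $1-e^{-u^2}$,

$$\sup_{s,t\in T}|Z_s-Z_t|\le CL\Big(\mathbb E\sup_{t\in T}\langle g,t\rangle+u\,\mathrm{diam}\,T\Big).$$

**A Gaussian Hölder inequality** (Chen et al. 2015, Theorem 1). Let $X_1,\dots,X_p$ be jointly Gaussian, each standard, with joint covariance at most $\lambda I$. For $\phi\ge0$,

$$\mathbb E\prod_i\phi(X_i)\le(\mathbb E\phi(X_1)^\lambda)^{p/\lambda}.$$

## 3. Resampled FAST

### 3.1. The Algorithm

- INPUT: risk $\epsilon$, confidence parameter $\beta$, accuracy $\gamma$, and an integer $N_1\ge2$.

1. Set $N_2=\lceil2\gamma^{-2}\epsilon^{-1}\ln(2/\beta)\rceil$ and $r=\lfloor(1-\gamma)\epsilon N_2\rfloor$.
2. Draw $N_1+N_2$ independent scenarios.
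3. (Design step) Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and the unbiased sample covariance of the first $N_1$ scenarios. Let $\hat q$ be the guaranteed cost under $\hat{\mathbb P}=N(\hat\mu,\hat\Sigma)$. Find a minimizer $x_F$ of $\hat q(x,\epsilon)$ over $\mathcal X$.
4. (Detuning step) Evaluate $f(x_F,\cdot)$ on the other $N_2$ scenarios. Let $l_F$ be the $(r+1)$st largest value.

- OUTPUT: $(x_F,l_F)$.

Step 4 is the detuning of FAST, with an order statistic in place of the maximum. Any number of synthetic scenarios can be drawn from $\hat{\mathbb P}$ to carry out step 3.

### 3.2. Theoretical Results

**Theorem 1.** *For every $f$ and $\mathbb P$, and every rule that selects $x_F$ from the design scenarios, $V(x_F,l_F)\le\epsilon$ with probability at least $1-\beta$.*

Performance is guaranteed under the following assumption.

**Assumption 1.** $\mathbb P=N(\mu,\Sigma)$ and $\mathcal X$ is compact. There are a seminorm $\|\cdot\|$ on $\mathbb R^n$ with $w:=\mathbb E\|\delta-\mu\|>0$, a norm $|\cdot|_{\mathcal X}$ in which $\mathcal X$ has diameter at most 1, and a constant $K\ge1$, such that

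$$|f(x,\delta)-f(x,\delta')|\le\|\delta-\delta'\|,\qquad |f(x,\delta)-f(x',\delta)|\le K|x-x'|_{\mathcal X}\,(w+\|\delta-\mu\|).$$

The algorithm uses neither norm. No convexity is assumed, in $x$ or in $\delta$.

**Theorem 2.** *Let Assumption 1 hold, and let*

$$N_1\ge C\,\frac{\sqrt d}{\gamma^2}\,\ln^4\frac{Kd}{\gamma\epsilon\beta}. \tag{4}$$

*With probability at least $1-\beta/2$,*

$$|\hat q(x,\epsilon)-q(x,\epsilon)|\le\gamma w\quad\text{for all }x\in\mathcal X. \tag{5}$$

*With probability at least $1-\beta$, $\ l_F\le l^*+8\gamma w$.*

Theorem 2 follows from a property of the fitted model that concerns arbitrary events. For a set $E$, write $E^\eta=\{y:\|y-y'\|<\eta\text{ for some }y'\in E\}$.

**Theorem 3.** *Let $\mathbb P=N(\mu,\Sigma)$, and let $\|\cdot\|$ be any seminorm with $w=\mathbb E\|\delta-\mu\|>0$. Fix Borel sets $E_1,\dots,E_M$ and $\zeta\in\,]0,1/2]$. Put*

$$k=\sqrt{\ln M}+\ln\frac{N_1}{\beta\zeta},\qquad \eta=Cw\sqrt{\frac{k}{N_1}}\ \ln N_1\ \sqrt{\ln\frac{N_1}{\zeta}}.$$

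*If $N_1\ge Ck$, then with probability at least $1-\beta$,*

$$\hat{\mathbb P}(E_i)\le\mathbb P(E_i^\eta)+\zeta\quad\text{for all }i.$$

*The same holds if $\hat\mu$ is replaced by $\mu$.*

The error is therefore of order $(\ln M)^{1/4}/\sqrt{N_1}$, up to logarithms, where a union bound would suggest $(\ln M)^{1/2}/\sqrt{N_1}$. The next theorem shows that the powers of $d$ and $\gamma$ in (4) cannot be improved.

**Theorem 4.** *Let $\sqrt d$ be an integer with $\sqrt d\ge C\gamma^{-2}\ln(1/\epsilon)$. There are a convex set $\mathcal X$, a cost linear in $x$, and a family of centered Gaussian distributions satisfying Assumption 1 with $K=1$, with the following property. For every algorithm using $N\le c\sqrt d/\gamma^2$ scenarios, there is a distribution in the family under which its decision $x$ satisfies $q(x,\epsilon)\ge l^*+\gamma w/5$ with probability at least $1/2$.*

### 3.3. Discussion

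**Overall sample size.** Up to logarithms, the algorithm uses $\gamma^{-2}(\sqrt d+1/\epsilon)$ scenarios. The second term pays for a certificate that does not rely on the Gaussian model. If that model is trusted and $w$ is known, (5) shows that detuning can be replaced by the level $\hat q(x_F,\epsilon)+\gamma w$.

**An assumption on $\mathbb P$ is needed.** Let $\epsilon\le1/8$, $\mathcal X=[-1,1]^d$, and $f(x,\delta)=\|\delta\|_1-x^T\delta$. Fix hidden uniform random signs $\sigma_i$. Let $\delta=\sigma_ie_i$ with probability $8\epsilon/d$ for each $i$, and $\delta=0$ otherwise. Then $l^*=0$, and $w\le4$ for the Lipschitz norm $2\|\cdot\|_1$.

With $N\le d/(32\epsilon)$ scenarios, at least half of the signs remain unseen with probability at least $1/2$. Any algorithm therefore has $x_i\sigma_i\le0$ for at least $d/4$ indices with probability at least $1/4$. In that case $q(x,\epsilon)\ge1\ge l^*+w/4$.

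**Limitations.** The results concern data, not computing time. Step 3 is a chance-constrained problem with a known distribution and may be hard. By (5), an approximate solution of it adds only its own optimization error to the bound. The constants and logarithmic powers have not been optimized, so (4) describes growth with $d$ and is not a practical recipe.

**A comparison with earlier work.** General guarantees for sample average approximation grow linearly in $d$, or in $\ln|\mathcal X|$ for finite decision sets (Kleywegt et al. 2002, Luedtke and Ahmed 2008). Scaling methods improve the dependence on $\epsilon$ and retain the factor $d$ (Nemirovski and Shapiro 2006, Choi et al. 2026). Smaller counts are available when few constraints support the solution (Campi and Garatti 2018), or when a margin and a low-complexity geometry are present (Lauer 2024). Hong et al. (2021) obtain feasibility from a dimension-free number of scenarios by calibrating an uncertainty set.

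The closest method is that of Lam and Li (2020), who draw scenarios from a fitted parametric model and also combine this with FAST. Their analysis uses a confidence region for the parameters and is intended for a moderate number of them. Here the parameters need not be estimable. Drawing from $N(0,\hat\Sigma)$ is also the Gaussian multiplier bootstrap. Chernozhukov et al. (2017) control it in high dimension on rectangles and on convex sets close to polytopes with a limited number of facets. Theorem 3 requires Gaussian data and an enlargement, but allows arbitrary sets.

## 4. A Set-Up Without Lipschitz Assumptions

Let $\mathcal C\subseteq\mathbb R^d\times\mathbb R^n$ be a closed convex set of admissible pairs $(x,\delta)$, where $\delta$ is now the deviation from a known nominal value. For $x\in\mathcal X:=\{x:(x,0)\in\mathcal C\}$, define the *load factor*

$$f(x,\delta)=\inf\{t>0:(x,\delta/t)\in\mathcal C\}\in[0,\infty]. \tag{6}$$

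Problem (1) then seeks the design that tolerates the largest multiple of the disturbance with probability $1-\epsilon$. Budget constraints can be included in $\mathcal C$. Congestion minimization in network design is one instance.

**Assumption 2.** $\mathbb P=N(0,\Sigma)$, $\mathcal X$ is compact with nonempty interior, and $0<l^*<\infty$.

An important special case is a linear program with recourse and $m$ rows:

$$\mathcal C=\{(x,\delta):Tx+Wy+R\delta\le h\text{ for some }y\}. \tag{7}$$

In this case it is also assumed that the nonnegative nominal slack vectors $u=h-Tx-Wy$ form a bounded set.

### 4.1. The Algorithms

Both algorithms replace step 3 and keep the detuning step. Like the generalized FAST algorithm, they move toward a reference point. Here that point need not be robustly feasible.

**Anchored design.**

1. Let $x_0=\bar x$ be the centroid of $\mathcal X$, and let $J=\lceil4\ln((d+1)/\gamma)\rceil$.
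2. For $j=1,\dots,J$, draw $\lceil C\gamma^{-2}\sqrt d\,\ln^4(d/(\gamma\epsilon\beta))\rceil$ fresh scenarios. Let $x_j$ be the result of step 3, with $\hat\mu=0$, over
$$\mathcal X_j=\tfrac12x_{j-1}+\tfrac12\big((1-\gamma)\mathcal X+\gamma\bar x\big).$$
3. Return $x_F=x_J$.

**Averaged design, for (7).** Put $\epsilon'=\gamma\epsilon/10$, $M=m/\epsilon'$, $b=\lceil C\gamma^{-3}\ln^4M\rceil$, $N'=\lceil Cb\ln^2M\rceil$, and $L=\lceil30\gamma^{-2}\ln(2m/\beta)\rceil$.

1. For each row, find a nominal solution $(x,y)$ that maximizes its slack. Let $(x^\circ,y^\circ)$ be the average of these $m$ solutions.
2. For an $n\times b$ matrix $S$, let $\mathbb P_S$ be the law of $Sv$, with $v$ uniform on the unit sphere. Let $\tilde x(S)$ minimize the guaranteed cost at risk $3\epsilon'$ under $\mathbb P_S$. Set $x(S)=(1-\gamma)\tilde x(S)+\gamma x^\circ$.
3. Arrange $LN'$ scenarios as the columns of $n\times N'$ matrices $S_1,\dots,S_L$. Return
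$$x_F=\frac1L\sum_{i=1}^L\mathbb E_U\,x(S_iU),$$
where $U$ is a uniformly random $N'\times b$ matrix with orthonormal columns.

### 4.2. Theoretical Results

Theorem 1 applies to both designs.

**Theorem 5.** *Let Assumption 2 hold and let $\gamma\le1/56$. The anchored design uses at most $C\gamma^{-2}\sqrt d\,\ln^5(d/(\gamma\epsilon\beta))$ scenarios. After detuning, $l_F\le(1+C\gamma)l^*$ with probability at least $1-\beta$.*

*Conversely, let $\sqrt d\ge C\ln(1/\epsilon)$ be an integer. For some $\mathcal C$ given by linear matrix inequalities, no algorithm with at most $c\sqrt d$ scenarios attains $q(x,\epsilon)<1.003\,l^*$ with probability above $1/2$ for every $\Sigma$ satisfying Assumption 2.*

**Theorem 6.** *Let Assumption 2 hold, with $\mathcal C$ as in (7) and bounded nominal slacks. The averaged design uses at most $C\gamma^{-5}\ln^7(m/(\gamma\epsilon\beta))$ scenarios. After detuning, with probability at least $1-\beta$,*

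$$l_F\le(1+C\gamma)\min_xq(x,\epsilon')\le(1+C\gamma)\frac{z_{\epsilon'}}{z_\epsilon}\,l^*,\qquad\epsilon'=\gamma\epsilon/10.$$

### 4.3. Discussion

Neither theorem involves a Lipschitz constant or a condition number. Each anchored step is a convex program. For fixed $\gamma$, the factor $z_{\epsilon'}/z_\epsilon$ tends to 1 as $\epsilon\to0$. Thus, at small risk, semidefinite constraints can require order $\sqrt d$ design scenarios, whereas linear programs of polynomial size require only a power of $\ln(d/\epsilon)$.

The averaged design is a form of bagging (Breiman 1996) with random rotations in place of resampling. The fact that a random subspace samples rare sets accurately goes back to Klartag and Regev (2011). Lemma 3 below is a Gaussian version of that idea.

## 5. An Example

The change in the design step is needed even on a simple convex problem. Let $\delta\sim N(0,I_d)$, $t=\sqrt{2\ln d}$, and $\mathcal X=[0,t/4]^d$. Consider

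$$f(x,\delta)=\max_j(\delta_j-x_j)+\frac1{2d}\sum_jx_j,$$

which is the worst shortage plus the cost of reserves. Fix $\epsilon$ and $\beta$, and let $d\to\infty$. Assumption 1 holds with the maximum norm, $K=1$, and $w=(1+o(1))t$. Full reserves give $l^*\le(7/8+o(1))t$.

Now solve (2) with $N=d^{1+o(1)}$ scenarios. This covers both the classical sample size and the choice $20d$ of FAST. Put $M_j=\max_i\delta^{(i)}_j$. For a worst shortage $s$, the cheapest reserves are $x_j=(M_j-s)_+$, and the resulting objective is strictly increasing in $s$. The solution therefore has

$$s=\max_jM_j-t/4=(\sqrt2-1/4+o(1))t>1.1\,t$$

with probability tending to one.

Each $M_j$ exceeds $1.1\,t$ with probability at most $Nd^{-1.21}\to0$. Hence, with probability tending to one, at least half of the reserves are zero, and $q(x,\epsilon)\ge(1-o(1))t$.

Both methods thus lose at least $(1/8-o(1))w$, and no detuning can recover this loss. For any fixed $\gamma$, Theorem 2 gives a loss of at most $8\gamma w$ from $O(\sqrt d\ln^4d)$ scenarios.

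## 6. Proofs

### 6.1. Proof of Theorems 1 and 2

Condition on $x_F$. If $V(x_F,l_F)>\epsilon$, then at most $r$ detuning values are at least $q(x_F,\epsilon)$. Each value has this property with probability at least $\epsilon$. Chernoff's bound gives a probability of at most $e^{-\gamma^2\epsilon N_2/2}\le\beta/2$, which proves Theorem 1. Similarly, Bernstein's inequality gives

$$l_F\le q(x_F,(1-2\gamma)\epsilon)\quad\text{with probability at least }1-\beta/2. \tag{8}$$

Now let Assumption 1 hold. For $\alpha\le1/2$ one has $|dz_\alpha/d\ln\alpha|\le\sqrt{\pi/2}$. Hence (3) yields

$$q(x,\alpha')\le q(x,\alpha)+2w\ln(\alpha/\alpha'),\qquad\alpha'\le\alpha\le1/2. \tag{9}$$

It suffices to prove (5) with $9\gamma w$ on the right and then replace $\gamma$ by $\gamma/9$. Let $\zeta=\gamma\epsilon/4$. Choose $\rho=Cw\sqrt{\ln(1/\zeta)}\ge w$ so that $\mathbb P\{\|\delta-\mu\|>\rho\}\le\zeta$. Take a net of $\mathcal X$ with radius $\gamma w/(3K\rho)$. By the volume bound, the logarithm of its size is at most $Cd\ln(K/(\gamma\epsilon))$.

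For $x$ in the net, put $q_+=q(x,\epsilon-4\zeta)$ and $q_-=q(x,\epsilon+4\zeta)$. Apply Theorem 3, with confidence parameter $\beta/2$, to all the sets

$$\{f(x,\cdot)>q_++\gamma w\},\qquad\{f(x,\cdot)\le q_--\gamma w\},\qquad\{\|\delta-\mu\|>2\rho\}.$$

Condition (4) ensures $\eta\le\gamma w$. Therefore, under both $\hat{\mathbb P}$ and $\mathbb P$, the three sets have probabilities at most $\epsilon-3\zeta$, $1-\epsilon-3\zeta$, and $2\zeta$, respectively.

Outside the third set, any $x'$ satisfies $|f(x',\delta)-f(x,\delta)|\le\gamma w$, where $x$ is its nearest net point. It follows that $\hat q(x',\epsilon)$ and $q(x',\epsilon)$ both lie in $[q_--2\gamma w,\ q_++2\gamma w]$. By (9), this interval has length at most $9\gamma w$. This proves (5).

Finally, (5) gives $q(x_F,\epsilon)\le l^*+2\gamma w$. Relations (8) and (9) add at most $6\gamma w$. □

### 6.2. Proof of Theorem 3

Write $\delta=\mu+A\xi$ and pull the sets and the seminorm back to the space of $\xi$. Add a multiple of $|\cdot|$ to the seminorm so as to double $w$. This makes it a norm and only shrinks the enlargements. After rescaling, one may assume that $\mathbb P=N(0,I_n)$ and $\mathbb E\|\xi\|=1$.

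For a matrix $B$ with $n$ rows, define

$$\ell(B)=\mathbb E\|Bg\|,\qquad\ell^*(B)=\sup\{\langle B,D\rangle:\ell(D)\le1\},$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. These are the Gaussian norm and its dual from Banach space theory (Pisier 1989). The operator, Frobenius, and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Singular values, in decreasing order, are $s_i(\cdot)$.

Jensen's inequality gives $\ell(BQ)\le\ell(B)\|Q\|_{op}$. By duality,

$$\ell^*(BQ)\le\ell^*(B)\|Q\|_{op},\qquad\|B\|_*\le\ell^*(B),\qquad\|G^TB\|_*\le\ell(G)\,\ell^*(B). \tag{10}$$

If $\Gamma$ is a standard Gaussian $n\times j$ matrix, then

$$\mathbb E\sup_{\ell^*(B)\le1}\langle\Gamma,B\rangle=\mathbb E\,\ell(\Gamma)=\mathbb E|g|\le\sqrt j. \tag{11}$$

In the next two lemmas, $2\le k\le m$ are integers and $G=\Gamma/\sqrt m$, with $\Gamma$ a standard Gaussian $n\times m$ matrix. Put

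$$\theta=\sqrt{k/m}+(k/m)\ln(em).$$

**Lemma 1.** *There is a set $\mathcal G$ that contains $G$ with probability at least $1-e^{-k}$ and has the following properties. On $\mathcal G$, $\ell(G)\le C$. If $G,G'\in\mathcal G$ and $\|G-G'\|_F\le3k/\sqrt m$, then*

$$G'G'^T-GG^T=D+D^T\quad\text{for some }D\text{ with }\ell(D)\le C\theta.$$

*Proof.* The set $\mathcal G$ is the intersection of three events, each failing with probability at most $e^{-k}/3$.

*First event.* By (11), $\ell(G)$ has mean at most 1. It is $2/\sqrt m$-Lipschitz in $\Gamma$. Concentration gives $\ell(G)\le C$.

*Second event.* Fix integers $r\le k$ and $i\le m$. Let $B$ range over $n\times i$ matrices with $\ell^*(B)\le1$ and $\|B\|_{op}\le1/r$. Then

$$\|G^TB\|_*=m^{-1/2}\sup_{\|U\|_{op}\le1}\langle\Gamma,BU^T\rangle,\qquad\|BU^T-B'U'^T\|_F\le\|B-B'\|_F+\|U-U'\|_F/r.$$

A standard Gaussian $m\times i$ matrix has expected nuclear norm at most $i\sqrt m$. The Sudakov–Fernique inequality and (11) therefore give

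$$\mathbb E\sup_B\|G^TB\|_*\le\sqrt2\,(\sqrt{i/m}+i/r).$$

This supremum is $\sqrt{i/m}/r$-Lipschitz in $\Gamma$. Apply concentration with $u=C\sqrt m$ and take a union bound over $(r,i)$. The supremum is then at most $C_0(\sqrt{i/m}+i/r)$ for every pair, where $C_0\ge2$ is an absolute constant.

Now let $B$ have any number of columns. Apply the last bound to $BQ$, where $Q$ holds the first $i$ right singular vectors of $G^TB$. This gives

$$s_i(G^TB)\le C_0\Big(\frac1r+\frac1{\sqrt{im}}\Big)\quad\text{whenever }\ell^*(B)\le1,\ \|B\|_{op}\le1/r. \tag{12}$$

*Third event.* Define

$$\chi(X)=\sum_i\big[s_i(X)^2-(s_i(X)-C_0)_+^2\big].$$

By Mirsky's singular value inequality, $\chi$ is $2C_0$-Lipschitz in the nuclear norm. It is invariant under right multiplication by orthogonal matrices. For $j\le r\le k$, consider $Z_V=\chi(G^TV)$ on

$$\mathcal V_{j,r}=\{V\in\mathbb R^{n\times j}:V^TV=I,\ \ell^*(V)\le r\}.$$

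The increments of $Z$ are bounded by a matrix version of an argument of Schechtman (2006). Given $V$ and $V'$, multiply $V'$ on the right by an orthogonal matrix so that $V^TV'$ is symmetric positive semidefinite. This preserves $Z_{V'}$ and does not increase $\|V-V'\|_F$.

Put $V_\pm=(V\pm V')/2$. Then $V_+^TV_-=0$, so $G^TV_+$ and $G^TV_-$ are independent. Conditionally on $G^TV_+=X$,

$$Z_V-Z_{V'}=\chi(X+G^TV_-)-\chi(X-G^TV_-).$$

As a function of $\Gamma$, the right-hand side is odd. It is also $4C_0\|V_-\|_F/\sqrt m$-Lipschitz, because $\|\Gamma^TV_-\|_*\le\|\Gamma\|_F\|V_-\|_F$. Hence

$$\|Z_V-Z_{V'}\|_{\psi_2}\le C\|V-V'\|_F/\sqrt m.$$

The set $\mathcal V_{j,r}$ has diameter at most $2\sqrt j$. By (11), its Gaussian width is at most $r\sqrt j$. Each single $Z_V$ is $2C_0\sqrt{j/m}$-Lipschitz in $\Gamma$, and its mean does not depend on $V$. Apply the majorizing measure theorem and concentration with $u=C\sqrt k$, and take a union bound over $(j,r)$. This gives the third event:

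$$|Z_V-\mathbb EZ_V|\le C(r+\sqrt k)\sqrt{j/m}\quad\text{for all }V\in\mathcal V_{j,r}.$$

The variable $s_1(G^TV)$ has mean at most 2 and variance at most $1/m$. Hence $|\mathbb EZ_V-j|\le j/m$. By (12) applied to $V/r$,

$$0\le\|G^TV\|_F^2-Z_V\le Cr^2\ln(em)/m.$$

On $\mathcal G$, therefore, every $V\in\mathcal V_{j,r}$ satisfies

$$\big|\|G^TV\|_F^2-j\big|\le C(r+\sqrt k)\sqrt{r/m}+Cr^2\ln(em)/m. \tag{13}$$

*Splitting a test matrix.* Let $H\succeq0$ with $\ell^*(H)\le1$. By (10), $\operatorname{tr}H\le1$. Write $H=H_0+H_1$, where $H_0$ is obtained by capping the eigenvalues of $H$ at $1/k$.

Let the columns of $V_\lambda$ be an orthonormal basis for the eigenvectors of $H$ with eigenvalue above $\lambda$. Then

$$H_1=\int_{1/k}^1V_\lambda V_\lambda^T\,d\lambda.$$

The matrix $V_\lambda$ has at most $1/\lambda$ columns. It equals $HQ$ for some $Q$ with $\|Q\|_{op}\le1/\lambda$, so $\ell^*(V_\lambda)\le1/\lambda$. Integrating (13) with $r=\lceil1/\lambda\rceil$ gives

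$$|\langle GG^T-I,H_1\rangle|\le C\theta\qquad(G\in\mathcal G). \tag{14}$$

Next, (10) gives $\ell^*(H_0)\le1$. The singular values $s_i$ of $G^TH_0$ thus have sum at most $C$, and they satisfy (12) with $r=k$. By the Cauchy–Schwarz inequality,

$$\sum_is_i^2\le\frac Ck+C\Big(\sum_is_i^2\Big)^{1/2}\sqrt{\frac{\ln(em)}m}.$$

Hence $\|H_0G\|_F\le C(k^{-1/2}+\sqrt{\ln(em)/m})$. For $G,G'$ as in the statement, this yields

$$|\langle G'G'^T-GG^T,H_0\rangle|=|\langle G'-G,\ H_0(G+G')\rangle|\le C\theta. \tag{15}$$

The positive and negative parts of a symmetric $H$ each have $\ell^*$-norm at most $\ell^*(H)$, by (10). Thus (14) and (15) give

$$|\langle G'G'^T-GG^T,H\rangle|\le C\theta\,\ell^*(H)\quad\text{for all symmetric }H.$$

By the Hahn–Banach theorem, this functional extends to all $n\times n$ matrices with the same bound. Represent the extension as $\langle2D,\cdot\rangle$. Then $\ell(2D)\le C\theta$ and $D+D^T=G'G'^T-GG^T$. □

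The next lemma replaces one block of data by a true Gaussian vector. In it, $\Pr$ refers to the variables other than $G$.

**Lemma 2.** *Let $Y$ be a random vector independent of $(G,\xi,g)$. Let $F_1,\dots,F_M$ be Borel sets, with $\ln M\le k^2$. Let $4e^{-k}\le\zeta_0\le1/2$ and $a=C\theta\sqrt{\ln(1/\zeta_0)}$. With probability at least $1-2e^{-k}$ over $G$,*

$$\Pr\{Y+\xi+Gg\in F_i\}\le\Pr\{Y+\sqrt2\,\xi\in F_i^a\}+5\zeta_0\quad\text{for all }i.$$

*Proof.* Fix $F=F_i$ and put $\psi(G)=\Pr\{Y+\xi+Gg\in F^{a/2}\}$. Let $\xi'$ be an independent copy of $\xi$.

When $G$ is also averaged out, $Gg$ has the law of $|g|\xi'/\sqrt m$. Except with probability $2\zeta_0$, one has $\big||g|/\sqrt m-1\big|\le C\sqrt{k/m}$ and $\|\xi'\|\le C\sqrt{\ln(1/\zeta_0)}$. Hence

$$\mathbb E\psi\le\Pr\{Y+\sqrt2\,\xi\in F^a\}+2\zeta_0.$$

By Markov's inequality, $\psi\le\mathbb E\psi+\zeta_0$ with probability at least $\zeta_0/2$. The set

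$$\mathcal R=\{G'\in\mathcal G:\psi(G')\le\mathbb E\psi+\zeta_0\}$$

therefore has probability at least $e^{-k}$. By concentration, except with probability $e^{-2k^2}$, there is a $G'\in\mathcal R$ with $\|G-G'\|_F\le3k/\sqrt m$. By a union bound, with probability at least $1-2e^{-k}$ this holds for every $i$ and also $G\in\mathcal G$.

Take $D$ from Lemma 1. The centered Gaussian vectors

$$\xi+Gg+D\xi\qquad\text{and}\qquad\xi+G'g+D\xi'$$

both have covariance $I+G'G'^T+DD^T$, so they have the same law. Each of $\|D\xi\|$ and $\|D\xi'\|$ is below $a/4$ except with probability $\zeta_0$. Consequently,

$$\Pr\{Y+\xi+Gg\in F\}\le\psi(G')+2\zeta_0\le\mathbb E\psi+3\zeta_0.\qquad\square$$

*Completion of the proof.* Put $N=N_1-1$. Then $\hat\Sigma=\Gamma\Gamma^T/N$, with $\Gamma$ a standard Gaussian $n\times N$ matrix. Enlarge $k$ by an absolute factor and round it to an integer. The hypothesis allows $k\le N$.

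Set $n_0=N$. While $n_{j-1}\ge2k$, put $m_j=\lfloor n_{j-1}/2\rfloor$ and $n_j=n_{j-1}-m_j$. This stops at an index $J\le C\ln N$, with $k\le n_J<2k$. Let $\zeta_0=\zeta/(5J+2)$. By the enlargement of $k$, one has $4e^{-k}\le\zeta_0$ and $(2J+2)e^{-k}\le\beta$.

Split $\Gamma$ into blocks $\Gamma_1,\dots,\Gamma_{J+1}$ with $m_1,\dots,m_J,n_J$ columns. With independent standard Gaussian vectors $g_i$, define

$$X_j=N^{-1/2}\big(\Gamma_1g_1+\dots+\Gamma_jg_j+\sqrt{n_j}\,\xi\big).$$

Thus $X_0$ has law $\mathbb P$. Put $t_j=\sqrt{m_j/N}$ and $G=\Gamma_j/\sqrt{m_j}$, and condition on the earlier blocks. Then $X_j$ has the law of $t_j(Y+\xi+Gg)$, and $X_{j-1}$ has the law of $t_j(Y+\sqrt2\,\xi)$, where

$$Y=m_j^{-1/2}\Big(\sum_{i<j}\Gamma_ig_i+\sqrt{n_j-m_j}\,\xi'\Big).$$

By Lemma 2, for any $M$ deterministic sets, passing from $X_j$ to $X_{j-1}$ costs a probability $5\zeta_0$ and an enlargement

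$$\eta_j=C\sqrt{k/N}\,\big(1+\sqrt{k/m_j}\,\ln(eN)\big)\sqrt{\ln(1/\zeta_0)}.$$

A draw from $\hat{\mathbb P}$ can be coupled with $X_J$ so that their difference is

$$\hat\mu+N^{-1/2}\big(\Gamma_{J+1}g_{J+1}-\sqrt{n_J}\,\xi\big).$$

With probability at least $1-2e^{-k}$ over the data, $\|\hat\mu\|\le C\sqrt{k/N}$ and $\ell(\Gamma_{J+1})\le C\sqrt{n_J}$. Passing from $\hat{\mathbb P}$ to $X_J$ then costs a probability $2\zeta_0$ and an enlargement $\eta_{J+1}=C\sqrt{(k/N)\ln(1/\zeta_0)}$. This remains true if $\hat\mu$ is replaced by the true mean.

At step $j$, use the deterministic sets $E_i^{\eta_{j+1}+\dots+\eta_{J+1}}$. Chaining the inequalities gives, with probability at least $1-\beta$,

$$\hat{\mathbb P}(E_i)\le\mathbb P\big(E_i^{\eta_1+\dots+\eta_{J+1}}\big)+\zeta\quad\text{for all }i.$$

The $m_j$ decrease geometrically and are at least $k$, so $\sum_j\sqrt{k/m_j}\le C$. The total enlargement is therefore at most $\eta$. □

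### 6.3. Proof of Theorem 4

Let $m=\sqrt d$, $\mathcal X=\{x\in\mathbb R^{m\times m}:\|x\|_{op}\le1/2\}$, and $\delta=(u,v)\in\mathbb R^{2m}$. For an orthogonal matrix $\Theta$, put

$$\Sigma_\Theta=\begin{pmatrix}I&\gamma\Theta\\\gamma\Theta^T&I\end{pmatrix},\qquad f(x,\delta)=-\frac{u^Txv}{|\delta|},\qquad f(x,0)=0.$$

Since $|\nabla_\delta f|\le3/4$, Assumption 1 holds with the Euclidean norm, $K=1$, and $w\le\sqrt{2m}$.

Draw $\Theta$ uniformly. For fixed $x\in\mathcal X$, one has $\|x\|_F\le\sqrt m/2$. Concentration on each component of the orthogonal group (Meckes 2019) shows that $\langle x,\Theta\rangle>m/32$ has probability at most $e^{-cm^2}$.

The mutual information between $\Theta$ and $N$ scenarios is at most

$$N\,\mathrm{KL}\big(N(0,\Sigma_\Theta)\,\|\,N(0,I)\big)=\tfrac12Nm\ln\frac1{1-\gamma^2}\le Nm\gamma^2.$$

By Fano's inequality, the output of any algorithm has $\langle x,\Theta\rangle>m/32$ with probability at most $(Nm\gamma^2+\ln2)/(cm^2)$. Hence, if $N\le cm/\gamma^2$, there is a $\Theta$ for which

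$$\langle x,\Theta\rangle\le m/32\quad\text{with probability at least }1/2. \tag{16}$$

One has $\mathbb E\,u^Txv=\gamma\langle x,\Theta\rangle$, $|u^Txv|\le|\delta|^2/4$, and $\mathbb E(|\delta|-\sqrt{2m})^2\le C$. Therefore $\mathbb Ef=-\gamma\langle x,\Theta\rangle/\sqrt{2m}+O(1)$. By concentration,

$$q(x,\epsilon)=-\gamma\langle x,\Theta\rangle/\sqrt{2m}+O\big(\sqrt{\ln(1/\epsilon)}\big).$$

Compared with $\Theta/2$, a decision satisfying (16) loses at least

$$\tfrac{15}{64}\gamma\sqrt{2m}-O\big(\sqrt{\ln(1/\epsilon)}\big)\ge\gamma w/5.\qquad\square$$

### 6.4. Proof of Theorem 5

*Preliminaries.* The function $f(x,\cdot)$ is sublinear. The function

$$1/f(x,\delta)=\sup\{s\ge0:(x,s\delta)\in\mathcal C\}$$

is nonnegative and concave in $x$.

Let $\mathcal C_x$ be the section of $\mathcal C$ at $x$, and let $(x,s)$ be a convex combination of $(x',s')$ and $(x'',s'')$, with $s',s''>0$. Then $\mathcal C_x/s$ contains a Minkowski convex combination of $\mathcal C_{x'}/s'$ and $\mathcal C_{x''}/s''$. By log-concavity of Gaussian measures (Prékopa 1995), $1/q(\cdot,\epsilon)$ is concave. In particular, $f(\cdot,\delta)$ and $q(\cdot,\epsilon)$ are convex.

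Suppose that $q=q(x,\epsilon)<\infty$. The convex cone on which $f(x,\cdot)$ is finite has probability above $1/2$, so it contains the range of $\Sigma$. From now on, work on that range. Let $\sigma$ be the Lipschitz constant of $f(x,\cdot)$ in standard Gaussian coordinates. The function dominates a linear functional of norm $\sigma$, so $q\ge\sigma z_\epsilon$. Its median is at most $q$. Hence (3) gives

$$\mathbb Ef(x,\delta)\le q+\frac{\sigma}{\sqrt{2\pi}}\le1.6\,q,\qquad q(x,\alpha)\le q\,\frac{z_\alpha}{z_\epsilon}\quad(\alpha\le\epsilon). \tag{17}$$

The centroid satisfies the Minkowski–Radon inclusion $\bar x-(\mathcal X-\bar x)/d\subseteq\mathcal X$. Two consequences are

$$q(\bar x,\epsilon)\le(d+1)l^*,\qquad\bar x+(\mathcal X-\mathcal X)/(d+1)\subseteq\mathcal X. \tag{18}$$

*One round.* Write $q_j=q(x_j,\epsilon)$, and define the seminorm

$$\|v\|=2f(x_{j-1},v)+2f(x_{j-1},-v).$$

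By (17), $w\le7q_{j-1}$. On $\mathcal X_j^+=\frac12x_{j-1}+\frac12\mathcal X$, concavity gives $f(x,\cdot)\le2f(x_{j-1},\cdot)$. Thus $f(x,\cdot)$ is 1-Lipschitz in $\|\cdot\|$, and $0\le f(x,\delta)\le\|\delta\|$.

Give the decision space the norm with unit ball $\mathcal X-\mathcal X$. By (18), the neighborhood of $\mathcal X_j$ of radius $\gamma/(2d+2)$ lies in $\mathcal X_j^+$. Convexity of $f(\cdot,\delta)$ then gives Assumption 1 on $\mathcal X_j$, with $K=(2d+2)/\gamma$.

Let $x^*$ be optimal. Apply (5), with $\beta/J$ in place of $\beta$, and compare $x_j$ with $\frac12x_{j-1}+\frac12((1-\gamma)x^*+\gamma\bar x)$. With probability at least $1-\beta/2$, for all $j$,

$$q_j\le\Big(\frac12+14\gamma\Big)q_{j-1}+\frac{l^*}{2(1-\gamma)}.$$

The contraction factor is at most $3/4$. By (18) and the choice of $J$,

$$q_J\le\gamma l^*+\frac{l^*}{(1-\gamma)(1-28\gamma)}\le(1+C\gamma)l^*.$$

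Relations (8) and (17) complete the upper bound.

*Lower bound.* Use $\mathcal X$ and $\Sigma_\Theta$ from §6.3, with $\gamma=1/4$. Let

$$X(x)=\begin{pmatrix}I&x\\x^T&I\end{pmatrix},\qquad\mathcal C=\{(x,\delta):x\in\mathcal X,\ \delta\delta^T\preceq X(x)\}.$$

Then $f(x,\delta)^2=\delta^TX(x)^{-1}\delta$. By concentration,

$$q(x,\epsilon)=\sqrt{\operatorname{tr}(\Sigma_\Theta X(x)^{-1})}+O\big(\sqrt{\ln(1/\epsilon)}\big).$$

At $x=\Theta/8$ the trace equals $2m\cdot62/63$. Since $X^{-1}\succeq2I-X$, a decision satisfying (16) has trace at least

$$2m-\tfrac12\langle x,\Theta\rangle\ge2m\cdot127/128.$$

The ratio of the square roots exceeds $1.004$. For $m\ge C\ln(1/\epsilon)$, the ratio of the guaranteed costs is at least $1.003$. □

### 6.5. Proof of Theorem 6

All functions of the data are regarded as functions of standard Gaussian coordinates.

**Lemma 3.** *Let $M\ge3$, $0<\tau\le1$, and let $p,b,N$ be positive integers with $N\ge C\tau^{-2}p(b+\ln M)\ln^2M$. Let $S$ be a standard Gaussian $n\times N$ matrix. Let $U$ be an independent, uniformly random $N\times b$ matrix with orthonormal columns. If $0\le\phi\le M\,\mathbb E\phi(SU)$, then*

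$$\mathbb E\big(\mathbb E_U\phi(SU)\big)^p\le2e^{p\tau}\big(\mathbb E\phi(SU)\big)^p.$$

*Proof.* Normalize the mean to 1, and take independent copies $U_1,\dots,U_p$. Given these, the matrices $SU_i$ are jointly Gaussian and each is standard. Their joint covariance is at most $\lambda I$, where $\lambda=\|[U_1\cdots U_p]\|_{op}^2\ge1$. The Gaussian Hölder inequality gives

$$\mathbb E_S\prod_i\phi(SU_i)\le M^{p(\lambda-1)/\lambda}.$$

Write $U_i=\Gamma_i(\Gamma_i^T\Gamma_i)^{-1/2}$, where $\Gamma=[\Gamma_1\cdots\Gamma_p]$ is standard Gaussian. Then $\sqrt\lambda$ is at most the condition number of $\Gamma$. The singular values of $\Gamma$ lie within $\sqrt{pb}+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$. Hence $\lambda\le1+\tau/\ln M$, except with probability $M^{-p}$. The moment is therefore at most $e^{p\tau}+1$. □

For $u\ge0$, put

$$F(u,\delta)=\inf\{t>0:R\delta/t+Wy\le u\text{ for some }y\}.$$

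If $u$ is any nominal slack vector of $x$, then $f(x,\delta)=F(u,\delta)$. The function $F(\cdot,\delta)$ is nonincreasing and homogeneous of degree $-1$, and its sublevel sets are convex.

Choose a nominal slack vector of $\tilde x(S)$, and mix it with that of $(x^\circ,y^\circ)$ in proportions $1-\gamma$ and $\gamma$. The result $u(S)$ is a nominal slack vector of $x(S)$. Its $j$th entry is at least $\gamma/m$ times the largest possible slack in row $j$. Hence

$$0\le u_j(S)\le M\bar u_j,\qquad\text{where }\bar u=\mathbb Eu(S)$$

and $S$ consists of $b$ independent scenarios.

Let $p=\lceil\gamma^{-1}\ln M\rceil$. Apply Lemma 3 with $(b,1,\gamma)$ in place of $(N,b,\tau)$. This gives

$$\|\mathbb P_S(A)\|_{L^p}\le e^{2\gamma}\,\mathbb P(A)\quad\text{whenever }\mathbb P(A)\ge1/M. \tag{19}$$

Couple $S$ with $\delta=Sv$, where $v$ is uniform on the unit sphere. Then $\delta$ has law $\mathbb P$.

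*Step 1: the conditional mean slack supports $\delta$.* Let $t=\min_xq(x,\epsilon')$, attained at $x'$. Choose a set $A$ of probability $\epsilon'$ that contains $\{f(x',\cdot)>t\}$. By (19) and Markov's inequality, $\mathbb P_S(A)\le3\epsilon'$ except with probability $(e^{2\gamma}/3)^p\le\epsilon'$.

When this holds, $\tilde x(S)$ has guaranteed cost at most $t$ at risk $3\epsilon'$ under $\mathbb P_S$. Thus the event

$$F(u(S),\delta)>t/(1-\gamma)$$

has joint probability at most $4\epsilon'$. Its conditional probability given $\delta$ is at most $\gamma$, except on a set of $\delta$ of probability $4\epsilon'/\gamma$. Off that set, average $u(S)$ over the complementary event. Convexity of the sublevel sets and $u(S)\ge0$ give

$$F\big(\mathbb E[u(S)\mid\delta],\delta\big)\le t/(1-\gamma)^2. \tag{20}$$

*Step 2: conditioning barely increases any slack.* Let

$$A_j=\{\delta:\mathbb E[u_j(S)\mid\delta]>e^{3\gamma}\bar u_j\}.$$

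If $\mathbb P(A_j)\ge1/M$, then Hölder's inequality and (19) give

$$\mathbb E\big[u_j(S)1_{A_j}(\delta)\big]=\mathbb E\big[u_j(S)\,\mathbb P_S(A_j)\big]\le M^{1/p}\bar u_j\,e^{2\gamma}\,\mathbb P(A_j)\le e^{3\gamma}\bar u_j\,\mathbb P(A_j).$$

This contradicts the definition of $A_j$. The union of the sets $A_j$ therefore has probability at most $m/M=\epsilon'$. Since $4\epsilon'/\gamma+\epsilon'\le\epsilon/2$, (20) implies

$$\mathbb P\big\{F(\bar u,\delta)>e^{3\gamma}t/(1-\gamma)^2\big\}\le\epsilon/2. \tag{21}$$

*Step 3: the data recover $\bar u$.* The vector $\hat u=L^{-1}\sum_i\mathbb E_Uu(S_iU)$ is a nominal slack vector of $x_F$. In coordinate $j$, its summands are independent and nonnegative, with mean $\bar u_j$. By Lemma 3 with $p=2$ and $\tau=1$, their second moments are at most $15\bar u_j^2$.

The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and Chernoff's method show that $\hat u_j<(1-\gamma)\bar u_j$ has probability at most $e^{-L\gamma^2/30}$. Hence $\hat u\ge(1-\gamma)\bar u$ with probability at least $1-\beta/2$. By (21), on this event,

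$$q(x_F,\epsilon/2)\le e^{3\gamma}(1-\gamma)^{-3}\,t.$$

Since $(1-2\gamma)\epsilon\ge\epsilon/2$, (8) gives the first inequality of the theorem. The second follows from (17), and the sample count is $LN'$. □
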